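# A Short Proof of the Maximal Lower Bound for Mixed–Integer Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Sager, Bock and Reinelt showed that a mixed–integer optimal control problem keeps its optimal value when it is convexified with respect to the binary controls and then relaxed. We give a short, elementary proof. The setting is an ordinary differential equation with bounded measurable controls, a continuous Mayer objective, and a continuous right hand side that is Lipschitz in the state on bounded sets. The binary control is chosen by a sign rule, a variant of Krasovskii's extremal shift, and its error is estimated by expanding one square. No weak compactness, extreme points, Lyapunov theorem, rounding bound or approximation of measurable functions is needed. The states are approximated uniformly, so continuous path and interior point constraints that do not involve the binary controls are met up to any positive tolerance.

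**Keywords** Optimal control · Mixed–integer programming · Relaxation

**Mathematics Subject Classification (2000)** 34H05 · 90C11 · 49J45

## 1 Introduction

Imagine a driver who has to follow a vehicle that can blend its gears, while he himself must always engage exactly one. The blended velocity is an average of the velocities available to him. So whatever the direction of his accumulated error, some gear does not push further in that direction. This observation is enough to prove that he can follow as closely as he likes.

The precise statement is the main result of Sager, Bock and Reinelt [16, Theorems 8 and 9]: the convexified and relaxed problem gives the best possible lower bound for a *mixed–integer optimal control problem*. It belongs to the family of relaxation theorems that goes back to [8], [19] and [20]. The standard proofs first find a binary control whose velocity defect along the relaxed trajectory has a small integral, and then apply Gronwall's argument. The work lies in the first step.

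In [16] this step uses weak-$*$ compactness, the Krein–Milman theorem and an induction on the state dimension. Other proofs quote Lyapunov's convexity theorem or the convexity of set–valued integrals, see [1], which contain the same difficulty. Proofs of the *chattering lemma*, see [3], [9], divide short intervals in proportion to the relaxed weights. For measurable data they also need an approximation by continuous or step functions.

A constructive proof by *sum up rounding* was given in [15] and extended to evolution equations in [11]. It combines a bound on the accumulated rounding error with an integration by parts, and assumes differentiability in time of the right hand side along the relaxed trajectory. This assumption is removed in [13] by a further approximation argument.

The idea we use has a different origin. Choosing a velocity by its inner product with the current error is the *extremal shift* of Krasovskii and Subbotin [12], which is the closest earlier work. See also *proximal aiming* in [5]. The resulting estimate for squared norms is the one in Blackwell's approachability theorem [4]. Related estimates for Euler schemes and for the relaxation of differential inclusions can be found in [2], [6], [7] and [10].

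We claim neither the theorem nor this idea as new. Our contribution is a form of the argument in which the usual technical estimates disappear. We apply the sign rule to the integrated defect along the *fixed* relaxed trajectory, instead of the state error, and we apply it *pointwise in time*. The right hand side is then never frozen on an interval, and no modulus of continuity or a priori bound on the new trajectory is required. The first step shrinks to the rule (6) and the inequality (7) below. The only external result used for the main theorem, beyond basic integration, is the existence of solutions to Lipschitz differential equations.

## 2 Problem formulation

We consider the horizon $[t_0,t_f]$ of length $T>0$, states $x(t)\in\mathbb R^{n_x}$, binary controls $w(t)$, continuous–valued controls $u(t)\in\mathbb R^{n_u}$, binary parameters $v\in\{0,1\}^{n_v}$ and parameters $p\in\mathbb R^{n_p}$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm. Throughout we assume:

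**(A)** The objective $E$ and the right hand side $f(x,w,u,v,p)$ are continuous, and on every bounded set of its arguments $f$ is Lipschitz continuous with respect to $x$.

The twice differentiable data of [16] satisfy (A).

**Definition 1 (Feasibility)**
*A trajectory is feasible for one of the problems below if its state is absolutely continuous, its controls are measurable and essentially bounded, and all constraints hold, those depending on $t$ almost everywhere.*

**Definition 2 (Nonlinear problems (BN) and (RN))**
*Problem (BN) is to minimize $E(x(t_f))$ over $(x,w,u,v,p)$ subject to*

$$\dot x(t)=f(x(t),w(t),u(t),v,p),\qquad x(t_0)=x_0, \tag{1}$$

*and $w(t)\in\{0,1\}^{n_w}$. Problem (RN) allows $w(t)\in[0,1]^{n_w}$.*

Let $w^1,\dots,w^m$, with $m=2^{n_w}$, be the elements of $\{0,1\}^{n_w}$. We call them *modes*.

**Definition 3 (Convexified problems (BC) and (RC))**
*Problem (BC) is to minimize $E(x(t_f))$ over $(x,\tilde w,u,v,p)$ subject to*

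$$\dot x(t)=\sum_{i=1}^m \tilde w_i(t)\,f(x(t),w^i,u(t),v,p),\qquad x(t_0)=x_0,\qquad \sum_{i=1}^m\tilde w_i(t)=1, \tag{2}$$

*and $\tilde w(t)\in\{0,1\}^m$. Problem (RC) allows $\tilde w(t)\in[0,1]^m$.*

The parameters $v$ are binary in all four problems. We denote the infima of the objective by $\Phi^{\rm BN}$, $\Phi^{\rm RN}$, $\Phi^{\rm BC}$ and $\Phi^{\rm RC}$.

## 3 Determining the lower bound

We first identify the two binary problems, then approximate relaxed solutions, and finally compare the optimal values. Further constraints are treated in subsection 3.2.

### 3.1 Bounds

**Theorem 4 (Binary solutions)**
*The feasible solutions of (BC) and (BN) correspond to each other with the same $(x,u,v,p)$, and hence with the same objective value.*

**Proof.** In either problem a binary control amounts to a measurable index function $j:[t_0,t_f]\to\{1,\dots,m\}$. In (BN) we have $w(t)=w^{j(t)}$, and in (BC) the vector $\tilde w(t)$ is the $j(t)$–th unit vector. Both (1) and (2) then read $\dot x(t)=f(x(t),w^{j(t)},u(t),v,p)$ with $x(t_0)=x_0$. ∎

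The next theorem contains [16, Theorem 8] and is the core of the matter.

**Theorem 5 (Approximation of relaxed solutions)**
*Assume (A), and let $(x^*,\tilde w^*,u^*,v^*,p^*)$ be feasible for (RC). Suppose that the functions*

$$f_i(t,x):=f(x,w^i,u^*(t),v^*,p^*),\qquad i=1,\dots,m,$$

*are globally Lipschitz continuous in $x$, with a constant $K$ independent of $t$. Then for every $\varepsilon>0$ problem (BC) has a feasible solution $(\bar x,\bar w,u^*,v^*,p^*)$ with*

$$\max_{t\in[t_0,t_f]}|\bar x(t)-x^*(t)|\le\varepsilon \qquad\text{and}\qquad |E(\bar x(t_f))-E(x^*(t_f))|\le\varepsilon. \tag{3}$$

**Proof.** After a change on a null set, $u^*$ is bounded and $\tilde w^*(t)$ is a vector of convex weights for every $t$. The *defects*

$$a_i(t):=f_i(t,x^*(t))-\sum_{l=1}^m\tilde w^*_l(t)\,f_l(t,x^*(t)) \tag{4}$$

are measurable and bounded, say $|a_i(t)|\le M$. The sum in (4) equals $\dot x^*(t)$ almost everywhere, and

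$$\sum_{i=1}^m\tilde w_i^*(t)\,a_i(t)=0\qquad\text{for all } t. \tag{5}$$

1. *Choice of the mode.* Fix $N\in\mathbb N$ and put $h=T/N$, $t_k=t_0+kh$. We define an index function $j$, together with its accumulated defect
$$r(t):=\int_{t_0}^t a_{j(\tau)}(\tau)\,\mathrm d\tau,$$
interval by interval. Once $r(t_k)$ is known, let $j(t)$ for $t\in[t_k,t_{k+1})$ be the smallest index with
$$\langle r(t_k),\,a_{j(t)}(t)\rangle\le 0. \tag{6}$$
Such an index exists, because by (5) a convex combination of the numbers $\langle r(t_k),a_i(t)\rangle$ is zero. The function $j$ is measurable, since it is determined by the signs of finitely many measurable functions. The value $j(t_f)$ is arbitrary.

2. *The accumulated defect.* For $t\in[t_k,t_{k+1}]$ the increment $b=r(t)-r(t_k)$ satisfies $|b|\le Mh$, and integrating (6) gives $\langle r(t_k),b\rangle\le0$. Hence
$$|r(t)|^2=|r(t_k)|^2+2\langle r(t_k),b\rangle+|b|^2\le|r(t_k)|^2+M^2h^2. \tag{7}$$
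As $r(t_0)=0$, we get $|r(t)|\le\rho:=Mh\sqrt N=MT/\sqrt N$ on the whole horizon.

3. *The state.* Let $\bar w(t)$ be the $j(t)$–th unit vector, and let $\bar x$ solve $\dot{\bar x}(t)=f_{j(t)}(t,\bar x(t))$, $\bar x(t_0)=x_0$, see Theorem 10. This is a feasible solution of (BC), and by (4)
$$\bar x(t)-x^*(t)=r(t)+\int_{t_0}^t\big[f_{j(\tau)}(\tau,\bar x(\tau))-f_{j(\tau)}(\tau,x^*(\tau))\big]\,\mathrm d\tau .$$
Thus $|\bar x(t)-x^*(t)|\le\varphi(t):=\rho+K\int_{t_0}^t|\bar x-x^*|\,\mathrm d\tau$. Since $\dot\varphi\le K\varphi$, the function $e^{-Kt}\varphi(t)$ does not increase, and so
$$|\bar x(t)-x^*(t)|\le\rho\,e^{KT}=\frac{MTe^{KT}}{\sqrt N}. \tag{8}$$
As $E$ is continuous, (3) holds for large $N$. ∎

**Remark 6** *Step 3 is Gronwall's argument, which the standard proofs share. Steps 1 and 2 replace all the rest. The constructions in [3], [9], [13] and [15] first approximate the weights $\tilde w^*$ in an averaged sense. They must then show that this approximation survives multiplication by $f_i(t,x^*(t))$, which calls for regularity in time or a density argument. Rule (6) acts on the velocities themselves, so this transfer is not needed.*

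*The rule is meant as a proof device. Its control may switch between grid points, so $N$ is not a number of switches. The order in (8) is also lower than the linear order obtained under smoothness assumptions in [15], see also [17]. The theorems of [16] assert neither a rate nor a bound on the number of switches.*

The global Lipschitz condition is not repeated in the statement of [16, Theorem 9]. It can indeed be dropped.

**Corollary 7 (Local Lipschitz continuity suffices)**
*Under (A) alone, the conclusion of Theorem 5 holds for every feasible solution of (RC).*

**Proof.** Let $B$ be a closed ball containing all points within distance $1$ of the curve $x^*$, and let $\pi$ be the nearest point projection onto $B$. Replace $f(x,\cdot)$ by $f(\pi(x),\cdot)$. The relaxed solution stays feasible. As $\pi$ is nonexpansive and $u^*$ is essentially bounded, (A) provides a global constant $K$. Apply Theorem 5 with $\min(\varepsilon,1)$. The resulting $\bar x$ stays in $B$ and therefore solves the unmodified equation. ∎

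We can now prove the main theorem, [16, Theorem 9].

**Theorem 8 (Maximal lower bound)**
*Assume (A). Then*

$$\Phi^{\rm RN}\le\Phi^{\rm RC}=\Phi^{\rm BC}=\Phi^{\rm BN}\le\hat\Phi^{\rm BN}, \tag{9}$$

*where $\hat\Phi^{\rm BN}$ is the objective value of any feasible solution of (BN).*

*If (RC) has an optimal solution $(x^*,\tilde w^*,u^*,v^*,p^*)$, then for every $\varepsilon>0$ there are feasible solutions $(\bar x,\bar w,u^*,v^*,p^*)$ of (BC) and $(\bar x,w,u^*,v^*,p^*)$ of (BN) whose common objective value $\bar\Phi$ satisfies*

$$\Phi^{\rm RC}\le\bar\Phi\le\Phi^{\rm RC}+\varepsilon. \tag{10}$$

**Proof.** Relaxation enlarges the feasible set, so $\Phi^{\rm RN}\le\Phi^{\rm BN}$ and $\Phi^{\rm RC}\le\Phi^{\rm BC}$. Theorem 4 gives $\Phi^{\rm BC}=\Phi^{\rm BN}$. By Corollary 7 every objective value of (RC) is a limit of objective values of (BC), so $\Phi^{\rm BC}\le\Phi^{\rm RC}$. The last inequality in (9) holds because $\Phi^{\rm BN}$ is an infimum. For (10), apply Corollary 7 to the optimal solution and then use Theorem 4. ∎

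In [16] the symbols $\Phi^{\rm BC}$ and $\Phi^{\rm BN}$ stand both for the optimal values and for the value $\bar\Phi$ of the approximating solution. Statements (9) and (10) cover both uses. Only the comparison with $\hat\Phi^{\rm BN}$ has to refer to the infimum, which need not be attained. For example, minimize $x_2(1)$ subject to $\dot x_1=2w-1$, $\dot x_2=\sin^2x_1$ and $x(0)=0$. Equal weights give the optimal value $0$ in (RC). A binary solution with this value would need $x_1\equiv0$, which contradicts $|\dot x_1|=1$.

### 3.2 Extensions

Finitely many switches are enough, as is known from [13] and [15]. This addition is the only place where we approximate measurable sets.

**Corollary 9 (Finitely many switches)**
*In Theorem 5, Corollary 7 and Theorem 8 the binary controls can be chosen piecewise constant with finitely many switches.*

**Proof.** Take $j$ from the proof of Theorem 5 and let $\eta>0$. Each set $\{j=i\}$ differs from a finite union of intervals $U_i$ by a set of measure at most $\eta/m$. Let $j'(t)$ be the smallest $i$ with $t\in U_i$, or $1$ if there is none. Then $j'$ is a step function that agrees with $j$ outside a set of measure at most $\eta$. Its accumulated defect is therefore at most $\rho+2M\eta$ in norm. Step 3 applies to $j'$ with this bound in place of $\rho$, and we choose $N$ large and $\eta$ small. The other two results follow as before. ∎

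The extensions of the ODE problem discussed in [16, subsection 3.3] carry over as follows.

If the initial value is free, we keep $x^*(t_0)$.

Suppose that the relaxed solution satisfies path constraints $0\le c(x(t),u(t),v,p)$ and interior point equalities or inequalities, all given by continuous functions. For $|\bar x-x^*|\le1$ their arguments stay in a compact set. By uniform continuity and the first estimate in (3), the binary solution can be made to satisfy them up to any prescribed positive tolerance.

For multistage problems with continuous state transitions and (A) on each stage, we keep the stage times of the relaxed solution and define $f_i(t,x)$ stage by stage. The proof is unchanged, since it requires only that the $f_i$ be measurable in $t$, Lipschitz in $x$ and bounded along $x^*$.

Finally, let a continuous constraint $0\le c(x,w,u,v,p)$ depend on the mode. Suppose that the relaxed solution satisfies it in the *vanishing constraint* form studied in [14],

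$$0\le\tilde w_i^*(t)\,c(x^*(t),w^i,u^*(t),v^*,p^*),\qquad i=1,\dots,m.$$

By (5), rule (6) can be restricted to indices with $\tilde w_i^*(t)>0$. Then $0\le c(x^*(t),w^{j(t)},u^*(t),v^*,p^*)$ almost everywhere. By uniform continuity the same holds along $\bar x$ up to any prescribed positive tolerance. This statement concerns the measurable control of Theorem 5, not the step function of Corollary 9.

## 4 Summary

Under assumption (A) we have obtained

- a proof that every feasible trajectory of the convexified and relaxed problem is a uniform limit of binary trajectories, consisting of one sign rule, one expanded square and Gronwall's argument;
- as a consequence, the maximal lower bound theorem of [16], without a global Lipschitz condition;
- under a global Lipschitz condition, the explicit estimate (8), in which the state dimension and the number of modes enter only through $M$ and $K$.

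## 5 Appendix

**Theorem 10 (Picard–Lindelöf theorem for measurable data, see, e.g., [18, Appendix C])**
*Let $g:[t_0,t_f]\times\mathbb R^n\to\mathbb R^n$ be measurable in $t$ and globally Lipschitz continuous in $x$, with a constant independent of $t$. Let $g(\cdot,x_0)$ be bounded. Then there is exactly one absolutely continuous function $x$ on $[t_0,t_f]$ with $x(t_0)=x_0$ and $\dot x(t)=g(t,x(t))$ almost everywhere.*
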